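# Composition Systems with Small Objects and No Compositional Measure

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A compositional model is specified by things that can be counted: how often each kind of object occurs, and how its parts tend to be arranged. Geman, Potter, and Chi ([7]) turn such frequencies into a probability on labeled trees. A label is drawn, then a value of its binding function, and then the constituents, which are independent samples *from the probability being defined*, conditioned on that value. A solution of this circular prescription is a *compositional measure*. Both the bits saved by a composition and the prior on scenes are derived from it.

When is there a solution? There is one if the measure can be built level by level, from the bottom up ([7], §4.2.2). Chi ([4], as quoted in [7], §4.3) proved existence for discrete systems in which only finitely many objects share a label and a binding value. Potter ([10]) showed that solutions need not be unique. The two examples of nonexistence in [7] both rely on objects of unbounded size. The framework also admits continuous primitives, and one might expect Chi's theorem to carry over to them, at least for *regular* systems: those with finitely many tree shapes and with suitable upper and lower bounds on densities (§3.1).

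The purpose of this paper is to show that it does not, even approximately, and to locate the point of failure. Call the largest number of compositions in an object the *order* of the system.

- Every regular system of order at most two has exactly one compositional measure (§3.2).
- There is a regular system of order three, with one label and at most four points in an object, that has none (§2).
- Our main result is a regular system of order three in which every probability with the prescribed law on primitives violates the recursion by at least a fixed amount in total variation (§4). Its binding values are linear functions of a displacement on a torus, and its prescribed densities are analytic. Small changes in the label and binding frequencies do not restore existence. Every quantization of the binding values has a compositional measure, but these measures have no limit in total variation as the mesh shrinks.
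- For finite regular systems of order three a measure exists, but estimating the bits saved to within any fixed number of bits is PPAD-hard (§5). This makes precise a difficulty noted in [7] (§4.2.2, Remark 6).

The closest precedents come from game theory. Simon ([12]) and Hellman ([8]) used ergodicity to exclude measurable equilibria of Bayesian games, and §2 adapts their parity argument. Simon and Tomkowicz ([13]) excluded approximate equilibria too, by showing that an approximate solution of a parity rule stays far from every function of finitely many coordinates. (See also Batu, Simon, and Tomkowicz [2] for a rule based on a free group.) We follow the plan of [13], with two differences. First, those examples live on infinite product spaces and draw on exact independence. Ours lives on a two-dimensional torus and uses expansion instead. Second, a composition system leaves no freedom to choose the form of its equations. They are rational, with positive coefficients, and we must show that order three is enough to imitate an arbitrary continuous rule.

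## 2 Example: Lines with Four Points

We begin with a stripped-down relative of the lines in [7], §4.3. The primitives are the points of a disc, uniformly distributed, with total mass $\tau=1/1126$. There is one label, "line," with mass $1-\tau$. Any two points form a line, and a line with two or three points may adjoin any further point.

Let $\varphi\in\mathbb R/\mathbb Z$ be the direction, in full turns, from the first point of a line to the second. A composition that produces a line of two or three points has binding value $2\varphi$, the undirected orientation. One that produces a line of four points has binding value $\varphi$. The prescribed density $q$ of the binding value is $4/5$ on $[0,\frac12)$ and $6/5$ on $[\frac12,1)$.

**Proposition 2.1** *This system has no compositional measure.*

**Proof.** A compositional measure multiplies the law of independent points by a weight $x(b)$ for each composition with binding value $b$ (see Proposition 3.1). Under that law $\varphi$ is uniform. Adding the contributions of lines with two, three, and four points gives
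$$\tau^2x(b)+\tau^3x(b)^2+\tau^4x(b)x(2b)^2=(1-\tau)q(b)\quad\text{a.e.}$$
Put $y=\tau x$ and $\psi(s,z)=s(1+s+z^2)$. Then
$$\psi(y(b),y(2b))=r(b),\qquad r(b)=\begin{cases}900& b\in[0,\frac12)\\ 1350& b\in[\frac12,1).\end{cases}\tag{1}$$
Since $\psi$ increases in both arguments, the following implications hold almost everywhere.

| if $y(2b)$ is | and $r(b)$ is | then $y(b)$ is | because |
|---|---|---|---|
| $\le 7$ | either value | $\ge 14$ | $\psi(14,7)=896$ |
| $\ge 14$ | either value | $\le 7$ | $\psi(7,14)=1428$ |
| $\ge 10$ | $900$ | $\le 9$ | $\psi(9,10)=990$ |
| $\le 9$ | $1350$ | $\ge 14$ | $\psi(14,9)=1344$ |
| $\le 10$ | $1350$ | $\ge 11$ | $\psi(11,10)=1232$ |
| $\ge 11$ | $900$ | $\le 7$ | $\psi(7,11)=903$ |

Let $E_0=\{y\le7\}$ and $E_1=\{y\ge14\}$. Doubling preserves Lebesgue measure. By the first two rows, these disjoint sets therefore have equal measure, and each is invariant under $b\mapsto4b$ up to a null set. That map is ergodic, so both sets are null.

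On the other hand, as $b$ runs over the four solutions of $4b=b'$, the pair $(r(2b),r(b))$ takes all four possible values. By the last four rows, one of these solutions lies in $E_0\cup E_1$, whether $y(b')\ge10$ or $y(b')\le10$. Hence $E_0\cup E_1$ has measure at least $1/4$, a contradiction. $\square$

This failure is fragile. Set $y=1$ on a short interval, and elsewhere define $y(b)$ from $y(2b)$ by induction on the time that the orbit of $b$ takes to reach the interval. Then (1) holds almost everywhere outside the interval. One could still hope, then, that regular systems always have approximate solutions. In §4 we show that they do not.

## 3 Objects and Their Weights

### 3.1 Compositional Measures

We recall the setting of [7]. There is a measurable space $T$ of primitives and a set $N$ of labels. Each $l\in N$ has a measurable binding function $B_l$, defined on finite strings of trees, and a measurable set $\mathcal S_l$ of allowed values. The set of objects, $\Omega$, is the smallest set that contains $T$ and contains $l(\alpha_1,\dots,\alpha_n)$ whenever the $\alpha_i$ are objects and $B_l(\alpha_1,\dots,\alpha_n)\in\mathcal S_l$. The *skeleton* of an object is what remains when the values at its leaves are erased. The prescribed frequencies are a probability $Q$ on $T\cup N$ and a probability $Q_l$ on each $\mathcal S_l$.

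Let $\mathcal S$ be the disjoint union of the $\mathcal S_l$, and put $\mu=\sum_lQ(l)Q_l$ on $\mathcal S$. Each nonterminal node $i$ of an object $\omega$ has a label and a binding value, and so determines a point $b_i(\omega)\in\mathcal S$. We write $b(\omega)$ for this point at the root. Let $\lambda$ be the measure on $\Omega$ which, on each skeleton with $n$ leaves, is the restriction of $(Q|_T)^n$.

> **Definition.** The **order** of a system is the supremum of the number of nonterminal nodes in its objects. The system is **regular** if its objects have finitely many skeletons and there are constants $0<c\le C<\infty$ such that
>
> **a.** for each skeleton and each of its nonterminal nodes $i$, the image under $b_i$ of $\lambda$ on that skeleton is at most $C\mu$;
>
> **b.** the image under $b$ of $\lambda$ on the objects with exactly one nonterminal node is at least $c\mu$.

The example of §2 is regular, since all of these images are multiples of Lebesgue measure.

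Consider a regular system. Call a probability $P$ on $\Omega$ *admissible* if it agrees with $Q$ on $T$. Let $P^\circ$ be the finite measure on $\Omega\setminus T$ that gives the objects $l(\alpha_1,\dots,\alpha_n)$ the product measure $P(d\alpha_1)\cdots P(d\alpha_n)$, and let $\nu_P$ be its image under $b$. (On $\mathcal S_l$, this is the measure $P_l^*$ of [7].) By condition b, $\nu_P\ge c\mu$. So we can define another admissible probability $\Gamma P$ by
$$\Gamma P(d\omega)=\frac{d\mu}{d\nu_P}(b(\omega))\,P^\circ(d\omega),\qquad\omega\in\Omega\setminus T.\tag{2}$$
The **compositional measures** of [7] are exactly the fixed points of $\Gamma$. The absolute continuity required there holds automatically for regular systems.

For bounded measurable $x:\mathcal S\to[0,\infty)$, put
$$P_x(d\omega)=\prod_i x(b_i(\omega))\,\lambda(d\omega),$$
where the product is over nonterminal nodes. Omit the factor at the root, restrict to $\Omega\setminus T$, and take the image under $b$. The result has a density with respect to $\mu$, which we call $Z(x)$. By regularity, $Z(x)$ is bounded, $Z(x)\ge c$, and both $P_x$ and $Z(x)$ depend only on the $\mu$-equivalence class of $x$.

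The next statement restates [7], §4.2.2, Remark 5. As explained there, $\log_2x(b)$ is the number of bits saved by a composition with label and binding value $b$.

**Proposition 3.1** *The compositional measures of a regular system are the measures $P_x$ for which $xZ(x)=1$ $\mu$-almost everywhere.*

**Proof.** If $P=\Gamma P$, choose a version $x\le1/c$ of $d\mu/d\nu_P$. Induction on the size of the skeleton in (2) gives $P=P_x$. Hence $\nu_P=Z(x)\mu$, and $xZ(x)=1$. Conversely, if $xZ(x)=1$, then $P_x$ has mass $Q(T)+\mu(\mathcal S)=1$ and $d\mu/d\nu_{P_x}=x$. Thus $\Gamma P_x=P_x$. $\square$

### 3.2 Two Cases in Which a Measure Exists

**Proposition 3.2** *A regular system of order at most two has exactly one compositional measure.*

**Proof.** An object has at most one nonterminal node below its root. Hence $Z(x)=a+Kx$, where $a\ge c$ is bounded and $K$ is a positive bounded linear operator on $L^\infty(\mu)$. Put $\kappa=\|K1\|_\infty/c$. The map $x\mapsto1/Z(x)$ preserves the set
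$$\{x:\ (\|a\|_\infty+\kappa)^{-1}\le x\le 1/c\}.$$
This set contains every solution of $xZ(x)=1$, and it is complete in the metric $\|\log x-\log x'\|_\infty$.

Given $x$ and $x'$ in the set, put $h=\log(x'/x)$ and $x_s=xe^{sh}$ for $0\le s\le1$. Then
$$\Big|\frac{d}{ds}\log Z(x_s)\Big|=\frac{|K(hx_s)|}{a+Kx_s}\le\frac{\kappa}{c+\kappa}\,\|h\|_\infty.$$
So the map is a contraction. $\square$

The second case is a simple relative of Chi's theorem.

**Proposition 3.3** *A regular system with finite $\mathcal S$ has a compositional measure.*

**Proof.** Discard the $\mu$-null points of $\mathcal S$. The coordinates of $Z$ are then polynomials, and Brouwer's theorem applies to the map $x\mapsto1/Z(x)$ on $[0,1/c]^{\mathcal S}$. $\square$

## 4 A System Without Approximate Solutions

Let $X=(\mathbb R/\mathbb Z)^2$, thought of as a writing pad with periodic boundary. Every nonsingular integer matrix acts on $X$ and preserves Lebesgue measure. We will use the identity $I$, the doubling $2I$, a quarter turn, and a shear:
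$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad U=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
The matrices $J$ and $U$ generate $SL_2(\mathbb Z)$. No inverses are needed, since $J^4=(JU)^6=I$. For measures, $\|\cdot\|$ denotes the total variation norm.

**Theorem 4.1** *There are a regular composition system of order three and an $\varepsilon>0$ such that*
$$\|P-\Gamma P\|\ge\varepsilon\quad\text{for every admissible }P.$$
*The primitives are uniformly distributed on $X$, and every composition is binary. Every binding value is $\xi$, $2\xi$, $J\xi$, or $U\xi$, where $\xi$ is the displacement between the first two points of the object. Every $Q_l$ is uniform on $X$, except for four whose densities are positive trigonometric polynomials of degree one.*

We first find a continuous functional equation on $X$ with no approximate solution. We then build a system that imitates it.

### 4.1 A Functional Equation

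Fix $d=512$ and $L=16^d$. The use of toral automorphisms as expanders goes back to Margulis ([9]). The following proof uses an averaging argument of Powers ([11]).

**Proposition 4.2** *There are $V_1,\dots,V_d\in SL_2(\mathbb Z)$, with operator norms $\|V_i^{-1}\|\le2^{21}$, such that the average $\Pi e=\frac1d\sum_ie\circ V_i^{-1}$ satisfies*
$$\operatorname{Var}(\Pi e)\le\tfrac4d\operatorname{Var}(e)\qquad\text{for all }e\in L^2(X).$$

**Proof.** For $n\in\mathbb Z^2$ put $H_in=n+5(n_2-in_1)(1,i)$. Then $H_i\in SL_2(\mathbb Z)$ and $\|H_i\|\le1+5(1+i^2)\le2^{21}$. Let $V_i^{-1}$ be the transpose of $H_i$, so that composition with $V_i^{-1}$ moves the frequency $n$ to $H_in$.

The cones $C_i=\{n:|n_2-in_1|<|n_1|/2\}$ are disjoint. In the coordinates $p=n_1$, $q=n_2-in_1$, the map $H_i$ is $(p,q)\mapsto(p+5q,q)$. If $n\ne0$ lies outside $C_i$, then $|p|\le2|q|$ and $q\neq0$. Hence $|p+5q|>2|q|$, which says that $H_in\in C_i$.

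We may assume that $e$ has mean zero. Write $e=e_i'+e_i''$, where $e_i'$ carries the frequencies in $C_i$. The $e_i'$ are orthogonal, so $\sum_i\|e_i'\|_2\le\sqrt d\,\|e\|_2$. The function $e_i''\circ V_i^{-1}$ has its frequencies in $C_i$. These functions are therefore orthogonal too, and their sum has norm at most $\sqrt d\,\|e\|_2$. Thus $\|\Pi e\|_2\le2\|e\|_2/\sqrt d$. $\square$

Put $M_i=LV_i$. Each $M_i$ is a product of copies of $2I$, $J$, and $U$.

**Proposition 4.3** *There is a continuous $F:X\times\mathbb R^d\to[-1,1]$ such that every bounded measurable $f:X\to\mathbb R$ satisfies*
$$\int_X\big|f(\xi)-F(\xi,f(M_1\xi),\dots,f(M_d\xi))\big|\,d\xi\ \ge\ 10^{-4}.$$

The idea is to make the second term an error-correcting encoding of $f$, written at a much finer scale. If $f$ were close to its own encoding, then any approximation to $f$ could be decoded into an equally good approximation that varies more slowly. Eventually $f$ would be close to a constant.

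The code combines an expander with parity checks (cf. Alon et al. [1] and Dinur [6]), and it is decoded with two queries, as in Blum, Luby, and Rubinfeld ([3]). Staggered thresholds turn real values into bits, much as the purification gate of [5] does.

**Proof.** Write $\operatorname{sat}(z)=\max(-1,\min(1,z))$, and define
$$\theta_j(z)=\operatorname{sat}\big(L(z+1)-2j-1\big),\qquad j=0,\dots,L-1.$$
Each $\theta_j$ fixes $\pm1$. It has slope $L$ on one interval and equals $\pm1$ elsewhere, and these open intervals are disjoint. Hence, for all $z$ and $z'$,
$$\#\{j:\theta_j(z)\ne\pm1\}\le1,\qquad\frac1L\sum_j|\theta_j(z)-\theta_j(z')|\le|z-z'|.\tag{3}$$

For $\xi=(u,v)\in[0,1)^2$, let $u_1,\dots,u_d$ be the first $d$ digits of $u$ in base 16, and let $j=\lfloor Lv\rfloor$. As $\xi$ runs over the $L^2$ solutions of $L\xi=\eta$, the list $(u_1,\dots,u_d,j)$ takes each possible value once. Define
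$$F_0(\xi,z)=(-1)^j\prod_{i:\,u_i\text{ odd}}\theta_j(z_i),\qquad\Phi f(\xi)=F_0(\xi,f(M_1\xi),\dots,f(M_d\xi)).$$
Note that $f(M_i\xi)=f(V_i\eta)$ depends on $\xi$ only through $\eta=L\xi$.

*Step 1: Functions with values $\pm1$.* We claim that
$$\|h-\Phi h\|_1>\tfrac1{16}\quad\text{for every measurable }h:X\to\{-1,1\}.\tag{4}$$
Suppose that some $h$ violates (4). Let $\mathcal G$ be the set of Lipschitz functions $g:X\to[-1,1]$ with $\|g-h\|_1\le\frac1{16}$. It is nonempty, by density. Given $g\in\mathcal G$, we will produce $g'\in\mathcal G$ with at most half its Lipschitz constant.

Let $\mathcal E\phi(\eta)$ be the average of $\phi$ over the solutions of $L\xi=\eta$. The operator $\mathcal E$ preserves integrals, and $\operatorname{Lip}(\mathcal E\phi)\le\operatorname{Lip}(\phi)/L$. Put $\delta_i=(16^{-i},0)$ and
$$g_i=\mathcal E\big(g\cdot g(\cdot+\delta_i)\big),\qquad\bar g=\frac1d\sum_ig_i\circ V_i^{-1},\qquad g'=\operatorname{sat}(8\bar g).$$
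Then $\operatorname{Lip}(g')\le8\cdot2^{21}\cdot2\operatorname{Lip}(g)/L\le\frac12\operatorname{Lip}(g)$.

To see that $g'\in\mathcal G$, put $e=\mathcal E|g-\Phi h|$, so that $0\le e\le2$ and $\int e\le\frac18$. Translation by $\delta_i$ permutes the solutions of $L\xi=\eta$. Unless $u_i=15$, it changes the parity of $u_i$ and leaves $j$ and the other digits alone. For fifteen sixteenths of the solutions, therefore,
$$\Phi h(\xi)\,\Phi h(\xi+\delta_i)=h(V_i\eta).$$
It follows that $|g_i-h\circ V_i|\le2e+\frac18$, and so
$$|\bar g-h|\le2\,\Pi e+\tfrac18 .$$
Wherever $\Pi e\le\frac38$ we have $h\bar g\ge\frac18$, and hence $g'=h$. By Proposition 4.2,
$$\operatorname{Var}(\Pi e)\le\frac4d\int e^2\le\frac8d\int e\le\frac1d.$$
The mean of $\Pi e$ is at most $\frac18$, so Chebyshev's inequality bounds the measure of $\{\Pi e>\frac38\}$ by $16/d=\frac1{32}$. Thus $\|g'-h\|_1\le\frac1{16}$, as required.

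Iterate, and pass to a uniformly convergent subsequence. The limit is a constant $\gamma\in\mathcal G$, and so $\|\gamma-\Phi h\|_1\le\frac18$. But because of the factor $(-1)^j$, the function $\Phi h$ takes each of the values $\pm1$ on half of $X$. Hence $\|\gamma-\Phi h\|_1=1$. This contradiction proves (4).

*Step 2: Rounding.* Given $f$, put $\rho=\|f-\Phi f\|_1$. Let $h(\xi)$ be the point of $\{-1,1\}$ nearest to $f(\xi)$, with ties going to $1$. Condition on $\eta$ and apply (3). The first part of (3) shows that $\Phi f=\pm1$ outside a set of measure at most $d/L$, so that $\|f-h\|_1\le\rho+d/L$. The second part gives $\|\Phi f-\Phi h\|_1\le d\,\|f-h\|_1$. By (4),
$$\tfrac1{16}<\|h-\Phi h\|_1\le(d+2)\rho+d(d+1)/L,$$
and therefore $\rho>1/8300$.

*Step 3: Continuity.* The function $F_0$ is continuous except on the lines where $Lu$ or $Lv$ is an integer. Choose a continuous $\chi:X\to[0,1]$ that vanishes on these lines and has $\int(1-\chi)\le10^{-5}$. Then $F=\chi F_0$ is continuous, and the integral in the statement is at least $1/8300-10^{-5}>10^{-4}$. $\square$

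### 4.2 From Equations to Composition Rules

**Chain Systems.** As in §2, objects will grow one point at a time. A *chain* is a tree of the form
$$k(t_1,t_2),\qquad m(k(t_1,t_2),t_3),\qquad\text{or}\qquad l(m(k(t_1,t_2),t_3),t_4),$$
with $t_i\in X$. Its *word* is $k$, $mk$, or $lmk$, respectively, and its *displacement* is $\xi=t_2-t_1$.

> **Definition.** A **chain system** has $T=X$ and a finite set $N$ of labels. Each label $l$ has a matrix $A_l\in\{I,2I,J,U\}$, a continuous function $r_l:X\to(0,\infty)$, and a set $W_l$ of words of length one or two. We require that $mk\in W_l$ imply $k\in W_m$. The rules have $\mathcal S_l=X$ and
> $$B_l(t_1,t_2)=A_l(t_2-t_1),\qquad B_l(\alpha,t)=\xi(\alpha)\ \text{ if $\alpha$ is a chain with word in }W_l.$$
> All other strings are forbidden. With $\tau=(1+\sum_l\int r_l)^{-1}$, the frequencies are $Q(dt)=\tau\,dt$ on $T$ and $Q(l)Q_l(d\xi)=\tau\,r_l(\xi)\,d\xi$.

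The requirement on words ensures that the allowed constituents are themselves objects. A chain system has order at most three. It is regular, because every image in conditions a and b is a multiple of Lebesgue measure on each $\mathcal S_l$, and each $r_l$ lies between positive constants.

For a family $y=(y_l)_{l\in N}$ of nonnegative functions on $X$, define
$$G_l(y)=\frac{r_l}{1+\sum_{m\in W_l}y_m\circ A_m+\sum_{mk\in W_l}y_m\cdot(y_k\circ A_k)}.\tag{5}$$
With $y=\tau x$, the equation $xZ(x)=1$ reads $y=G(y)$. We need an approximate version, valid for measures that are not of the form $P_x$ and may be singular.

**Proposition 4.4** *For each chain system there is a constant $C_1$ with the following property. For every admissible $P$ there are measurable functions $0\le y_l\le r_l$ such that*
$$\|y_l-G_l(y)\|_1\le C_1\|P-\Gamma P\|\qquad\text{for all }l\in N.$$

**Proof.** Restrict $P$ to the chains with word $w$, and take the image under the displacement. Let $\tau p_w$ be the density of the absolutely continuous part of this image. On $\mathcal S_l$, the absolutely continuous part of $\nu_P$ then has density $\tau^2(1+\sum_{w\in W_l}p_w)$. Define
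$$y_l=\frac{r_l}{1+\sum_{w\in W_l}p_w},$$
except on a Lebesgue-null set carrying the singular parts, where we put $y_l=0$. Then $y_l/\tau$ is a version of $d\mu/d\nu_P$ on $\mathcal S_l$.

By (2), the corresponding images of $\Gamma P$ have density $\tau\,y_k\circ A_k$ for the word $k$, and density $\tau\,y_mp_k$ for the word $mk$. Taking images and taking absolutely continuous parts do not increase total variation. With $\Delta=\|P-\Gamma P\|/\tau$, we obtain
$$\|p_k-y_k\circ A_k\|_1\le\Delta,\qquad\|p_{mk}-y_mp_k\|_1\le\Delta.$$
Let $\bar r$ bound all of the $r_l$. Then $\|p_{mk}-y_m\cdot(y_k\circ A_k)\|_1\le(1+\bar r)\Delta$. Since $s\mapsto r_l/(1+s)$ is $\bar r$-Lipschitz on $[0,\infty)$, it follows that $\|y_l-G_l(y)\|_1\le\bar r(1+\bar r)|W_l|\,\Delta$. $\square$

**Circuits.** What can be computed with (5)? A *circuit* has inputs $z_1,\dots,z_n\in[0,R]$, followed by a finite sequence of gates. The value of gate $l$ is
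$$z_l=\frac{r_l}{1+\sum_{m\in W_l}z_m+\sum_{mk\in W_l}z_mz_k}.\tag{6}$$
Here $r_l$ is a positive rational, and the words in $W_l$ involve only inputs and earlier gates. A word $mk$ is permitted only if $m$ is a gate with $k\in W_m$.

**Proposition 4.5** *Let $R>0$ be rational. Every continuous $\phi:[0,R]^n\to(0,R)$ can be approximated uniformly by the value of the last gate of a circuit, with that gate having constant $r_l=R$.*

**Proof.** Let $\mathcal C$ be the set of strictly positive continuous functions on the cube that are uniform limits of gate values. A gate can be copied with a different constant $r_l$, so $\mathcal C$ is closed under positive scalar multiples. It contains the positive constants and the functions $1/(1+z_i)$.

Let $f,g\in\mathcal C$, and let $s$ be a positive integer. Then $\mathcal C$ contains
$$\frac{s}{1+sf},\qquad\frac{s}{1+sf+sg},\qquad\frac{s}{1+\dfrac{s^2}{1+f+sg}\cdot f}.$$
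For the third function, take distinct gates $k$ and $k'$ that approximate $f$ and $sg$. Add a gate $m$ with $r_m=s^2$ and $W_m=\{k,k'\}$, and then a gate $l$ with $r_l=s$ and $W_l=\{mk\}$. This is the only place where a third composition is used.

As $s\to\infty$, the three functions converge uniformly to $1/f$, $1/(f+g)$, and $g/f$. So $\mathcal C$ is closed under sums, products, and quotients. In particular it contains $1+z_i$, and therefore both $p_i=1/(2+z_i)$ and $1-p_i=(1+z_i)p_i$.

The map $z\mapsto p$ is a homeomorphism onto a closed subcube of $(0,1)^n$. A positive continuous function on that subcube extends to one on $[0,1]^n$. The extension is the uniform limit of its Bernstein polynomials, which are positive combinations of products of the $p_i$ and the $1-p_i$. Hence $\mathcal C$ contains every positive continuous function. Approximate $R/\phi-1$ by a gate $m$, and append the gate $R/(1+z_m)$. $\square$

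### 4.3 The Construction and Its Consequences

**Proof of Theorem 4.1.** The system is a chain system with three groups of labels. One label, $o$, will close the loop. It will have $r_o=1$ and $A_o=I$.

*Position labels.* Four labels have $W_l=\emptyset$ and $A_l=I$, and their functions $r_l(u,v)$ are
$$\tfrac13(2+\cos2\pi u),\quad\tfrac13(2+\sin2\pi u),\quad\tfrac13(2+\cos2\pi v),\quad\tfrac13(2+\sin2\pi v).$$
Together these give a continuous injection $\sigma:X\to[0,1]^4$.

*Relay labels.* For each $i\le d$, write $M_i=D_1\cdots D_{n_i}$ with factors in $\{2I,J,U\}$. Introduce new labels $l_1,\dots,l_{n_i}$ with $r_{l_s}=1$, $A_{l_s}=D_s$, and $W_{l_s}=\{l_{s-1}\}$, where $l_0=o$. Let $\iota(z)=1/(1+z)$. If $y_o=f$ and the relay equations hold exactly, then induction on $s$ gives
$$y_{l_{n_i}}\circ A_{l_{n_i}}=\iota^{n_i}\circ f\circ M_i,\tag{7}$$
where $\iota^n$ is the $n$-fold iterate.

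*Circuit labels.* The map $(\xi,z)\mapsto(\sigma(\xi),\iota^{n_1}(z_1),\dots,\iota^{n_d}(z_d))$ is a continuous injection of the compact set $X\times[0,1]^d$ into $[0,1]^{4+d}$. By Tietze's theorem there is a continuous $\phi:[0,1]^{4+d}\to[\frac14,\frac34]$ such that
$$\phi\big(\sigma(\xi),\iota^{n_1}(z_1),\dots,\iota^{n_d}(z_d)\big)=\tfrac14\big(2+F(\xi,4z_1-2,\dots,4z_d-2)\big).\tag{8}$$
By Proposition 4.5 with $R=1$, some circuit approximates $\phi$ to within $10^{-4}/8$. Make each of its gates a label with $A_l=I$. Its inputs are the four position labels and the last labels of the $d$ relays, and its last gate is $o$. This completes the system, and it has the form stated in the theorem.

Now let $P$ be admissible. Take $y$ from Proposition 4.4, and put $f=y_o$, so that $0\le f\le1$. Order the labels as above, with $o$ last. Define $\hat y_l$ successively by evaluating (5) on the $\hat y$ already defined, using $f$ wherever a relay refers to $o$.

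All of these functions are bounded by $\bar r$, and the matrices preserve Lebesgue measure. Each $G_l$ is therefore Lipschitz in $L^1$ on such families. Induction along the ordering gives
$$\|y_l-\hat y_l\|_1\le C_2\|P-\Gamma P\|\qquad\text{for all }l,$$
where $C_2$ depends only on the system.

Put $\tilde f=4f-2$. By (7) and (8), $\hat y_o(\xi)$ is within $10^{-4}/8$ of $\frac14\big(2+F(\xi,\tilde f(M_1\xi),\dots,\tilde f(M_d\xi))\big)$. Proposition 4.3, applied to $\tilde f$, then gives
$$\|y_o-\hat y_o\|_1\ge10^{-4}/4-10^{-4}/8.$$
The theorem follows with $\varepsilon=10^{-4}/(8C_2)$. $\square$

Two repairs suggest themselves. One is to adjust the frequencies slightly. The other, used in [7], §4.3, is to *quantize*: partition each $\mathcal S_l$ into finitely many measurable cells, and replace the binding value by its cell and $Q_l$ by the probabilities of the cells. For admissible $P$, let $\mu_P$ be the image under $b$ of $P$ on $\Omega\setminus T$. This records the frequencies of labels and unquantized binding values that $P$ actually produces.

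**Corollary 4.6** *Consider the system of Theorem 4.1.*

*(i) If $Q'=Q$ on $T$ and $\sum_l\|Q'(l)Q_l'-Q(l)Q_l\|<\varepsilon$, then the same rules with frequencies $Q'$ and $Q'_l$ have no compositional measure.*

*(ii) Every quantization has a compositional measure, and every such measure $P$ satisfies $\|\mu_P-\mu\|\ge\varepsilon$.*

*(iii) No sequence of these measures converges in total variation as the largest cell diameter tends to zero.*

**Proof.** Suppose that an admissible $P$ has the form $w(b(\omega))P^\circ(d\omega)$ on $\Omega\setminus T$, for some function $w$. Then $\mu_P=w\nu_P$, and
$$\|\mu_P-\mu\|=\int\Big|w-\frac{d\mu}{d\nu_P}\Big|\,d\nu_P=\|P-\Gamma P\|\ge\varepsilon.$$
A compositional measure for the frequencies in (i) would have this form, with $\mu_P=\sum_lQ'(l)Q_l'$. This proves (i).

Quantization preserves $\Omega$ and regularity, so Proposition 3.3 supplies a compositional measure. Every such measure has the above form, with $w$ constant on cells. This proves (ii).

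For (iii), note that $\mu_{P_n}$ and $\mu$ give the same mass to each cell of the $n$th partition. Hence $\mu_{P_n}\to\mu$ weakly. If $P_n$ converged in total variation, then so would $\mu_{P_n}$, necessarily to $\mu$. This contradicts (ii). $\square$

**Remarks.**

1. By Proposition 3.2, the order in Proposition 2.1 and in Theorem 4.1 is the least possible among regular systems.

2. We have not estimated $\varepsilon$ or the number of labels, and the construction is extravagant in both. The theorem limits general existence results. It makes no claim about the particular character models used in [7].

## 5 Discrete Objects

For finite regular systems existence is assured, and the question becomes one of computation. The circuits of §4.2 give a lower bound here as well.

We use the problem PURE-CIRCUIT of Deligkas, Fearnley, Hollender, and Melissourgos ([5]). An instance is a finite set of nodes and gates in which each node is the output of exactly one gate. Cycles are allowed. The task is to assign each node a value in $\{0,1,\bot\}$, subject to two kinds of constraint.

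- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, then both outputs must equal it.

This problem is PPAD-complete ([5], Theorem 2.1).

**Theorem 5.1** *Fix an integer $\beta\ge1$. The following problem is PPAD-hard. The input is a regular system of order at most three, with one primitive, binary compositions, a single allowed binding value for each label, an explicit list of objects, and rational $Q$. The output is a list of integers $(w_l)_{l\in N}$ such that, under some compositional measure, every $w_l$ is within $\beta$ of the number of bits saved by a composition with label $l$.*

**Proof.** In the definition of a chain system, replace $X$ by a single point. The compositional measures then correspond to the nonnegative solutions $y$ of (6), taken simultaneously over all labels. A composition with label $l$ saves $\log_2(y_l/\tau)$ bits.

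Put $R=2^{5\beta}$ and $\ell(z)=\operatorname{sat}(\beta^{-1}\log_2z)$, with $\ell(0)=-1$. Consider the continuous functions
$$\phi_0(z,z')=2^{-4\beta\max(\ell(z),\ell(z'))},\qquad\phi_\pm(z)=2^{4\beta\operatorname{sat}(2\ell(z)\pm1)},$$
where $z,z'\in[0,R]$. By Proposition 4.5, we can fix three circuits that compute them to within a factor of $2^\beta$, each ending in a gate with constant $R$.

Given an instance of PURE-CIRCUIT, attach a copy of one of these circuits to each node. Use $\phi_0$ for the output of a NOR gate, and $\phi_+$ and $\phi_-$ for the two outputs of a PURIFY gate. Identify each node with the last gate of its circuit, and connect the inputs as the instance prescribes. The result is a system of the required kind, constructed in polynomial time. In any solution, $0<y_l\le R$ at every node, so all circuit inputs lie in the range where the approximations hold.

Given the integers $w_l$, put $s_l=w_l+\log_2\tau$. Then $|s_l-\log_2y_l|\le\beta$ for some solution $y$ and all $l$. Assign node $l$ the value $1$ if $s_l\ge2\beta$, the value $0$ if $s_l\le-2\beta$, and $\bot$ otherwise. These tests compare the rational number $2^{w_l}\tau$ with $2^{\pm2\beta}$, and they take polynomial time.

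A node assigned $1$ has $\ell(y_l)=1$, and a node assigned $0$ has $\ell(y_l)=-1$. Conversely, if the function attached to a node equals $2^{4\beta}$ at its inputs, then $s_l\ge4\beta-\beta-\beta$, and the node is assigned $1$. If it equals $2^{-4\beta}$, then the node is assigned $0$.

The NOR constraints follow, as does the copying constraint of PURIFY. Finally, $\phi_+(z)=2^{4\beta}$ when $\ell(z)\ge0$, and $\phi_-(z)=2^{-4\beta}$ when $\ell(z)\le0$. So one output of every PURIFY gate lies in $\{0,1\}$, and the assignment solves the instance. $\square$

In these systems the constants $r_l$, $1/r_l$, and $|W_l|$ are bounded in terms of $\beta$ alone. Under the same bounds, but with order two, the iteration in Proposition 3.2 converges geometrically, at a rate that does not depend on the number of labels. For such systems the computational difficulty begins with the third composition, just as nonexistence does in the continuum.
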